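# Hierarchical Average Reward Policy Gradient in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence bounds for policy gradient methods grow with an effective horizon, a mixing time or a distribution mismatch coefficient. Each of these can be exponential in the size of the problem. We prove that the dependence on the timescale can be made logarithmic. The method is ordinary gradient ascent on softmax logits, with a constant step size, a bonus inversely proportional to visit frequency, and a growing weight on the true reward. In every communicating Markov decision process (MDP), and for tabular option hierarchies of any depth, it converges linearly to the *globally* optimal average reward. The linear rate depends only on the number of parameters. With restarts, it finds an exactly optimal policy of every finite rational MDP in polynomial time. A model-free version converges with probability one along a single trajectory.

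## Introduction

An agent must often pay now for a reward that it will rarely see. Option-critic methods (Bacon, Harb, and Precup 2017; Riemer, Liu, and Tesauro 2018) approach this problem by learning temporally extended behavior. Dharmavaram, Riemer, and Bhatnagar (2019) observe that discounting can misdirect such an agent. They derive a hierarchical policy gradient for the average reward and study its asymptotic convergence to local maxima. Two questions remain. Can gradient ascent reach the global maximum, and how does the number of updates grow with the timescale?

Removing the discount does not remove every trap. Consider two states, *home* and *goal*. At home, the agent can *rest* for reward $1/2$, or *try* for reward $0$ and reach the goal with probability $p$. At the goal, it can *hold* for reward $1$, or *leave* for home with reward $0$. If it tries with probability $\alpha$ and leaves with probability $\beta$, its average reward is

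$$J=\frac{\beta(1-\alpha)/2+\alpha p(1-\beta)}{\beta+\alpha p}.$$

The optimum is $1$, but at the uniform policy the gradient at the goal has size $O(p)$. Gradient ascent needs $\Omega(1/p)$ updates on a problem described by $O(\log(1/p))$ bits.

Existing guarantees reflect this difficulty. Discounted bounds involve the horizon $1/(1-\gamma)$ and usually a mismatch coefficient (Agarwal et al. 2021; Mei et al. 2020; Xiao 2022). Unregularized softmax ascent can take exponential time (Li et al. 2021). Average reward guarantees cover ergodic MDPs (Kumar et al. 2025; Arda and Eryilmaz 2026) and, for clipped mirror ascent, multichain MDPs (Lee and Ryu 2026). Even policy iteration is not polynomial (Fearnley 2010; Zhong and Ye 2026).

MDPs are solvable in polynomial time by linear programming (see Littman, Dean, and Kaelbling 1995), for which a strongly polynomial algorithm has been announced (OpenAI 2026). Our question is whether gradient ascent itself is efficient. To our knowledge, we give the first proof that a softmax policy gradient method solves general MDPs in polynomial time.

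Several ingredients are known. Policy optimization with functions of visit frequencies appears in Hazan et al. (2019) and Zhang et al. (2020), and inverse-count bonuses in Kolter and Ng (2009). Müller and Montúfar (2024) study natural gradients built from Hessian geometries on visit frequencies. Our schedule and Lemma 4 follow the short-step interior-point method (Renegar 1988; Nesterov and Nemirovskii 1994). The new point is that an unpreconditioned gradient step on the logits can replace that method's Newton step, at a cost that depends only on the number of parameters.

## Policy-Gradient with Last-Choice Traces

We first put actions, option selections and terminations into one model. A *decision graph* has $n$ nodes and $m$ choices, with at least one choice at each node. Choice $a$ belongs to node $i(a)$, leads to node $j$ with probability $p_{aj}$, pays $r_a\in[-1,1]$, and lasts $\tau_a\in\{0,1\}$ time steps. We assume that:

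- the graph with edges $i(a)\to j$ for $p_{aj}>0$ is strongly connected;
- choices of duration zero form no cycle.

Every option hierarchy on a communicating MDP is such a graph (Appendix A.1). Deterministic policies may have several recurrent classes, and periodicity is allowed.

Each choice has a logit $\theta_a$, and the policy $\pi_\theta$ is the softmax at each node. Let $x_a(\theta)$ be the long-run number of uses of $a$ per time step. The vector $x(\theta)$ lies in

$$X=\Big\{y\ge0:\ \sum_{a:\,i(a)=j}y_a=\sum_a y_ap_{aj}\ \text{ for all } j,\quad \tau\cdot y=1\Big\}.$$

The average reward is $J(\theta)=r\cdot x(\theta)$. Put $J^*=\max_{y\in X}r\cdot y$. No history-dependent strategy exceeds $J^*$, since the limit points of its expected frequencies lie in $X$.

Let $a_1,a_2,\dots$ be the successive choices. Let $L_k(i)$ be the most recent choice at node $i$ among $a_1,\dots,a_k$. Write $x_{ab}$ for the long-run rate, per time step, of the event $\{a_k=a,\ L_k(i(b))=b\}$.

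**Theorem 1 (Last-Choice Policy Gradient).** *For softmax logits,*

$$\frac{\partial x_a}{\partial\theta_b}=x_{ab}-x_a\sum_c\tau_cx_{cb},\qquad \Big|\frac{\partial\log x_a}{\partial\theta_b}\Big|\le1,\qquad \Big|\frac{\partial J}{\partial\theta_b}\Big|\le J^*-J. \tag{1}$$

*For any positive policy $\pi_w$ that is differentiable in shared parameters $w$, almost surely*

$$\nabla_wJ=\lim_{K\to\infty}\frac{\sum_{k\le K}(r_{a_k}-J\tau_{a_k})\sum_i\nabla_w\log\pi_w(L_k(i))}{\sum_{k\le K}\tau_{a_k}},$$

*where the inner sum runs over the nodes visited so far.*

*Proof.* See Appendix A.2.

Each reward is thus credited to one choice per node, the latest one. The trace is bounded and has no discounting bias. It is related to regenerative estimators (Marbach and Tsitsiklis 2001), replacing traces (Singh and Sutton 1996) and last-exit trees (Anantharam and Tsoucas 1989). The bound on $\log x_a$ is a form of the entrywise stability of stationary distributions (O'Cinneide 1993).

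## Polynomial-Time Convergence

For a reward weight $\kappa\ge1$, define

$$\Phi_\kappa(\theta)=\kappa J(\theta)+\sum_a\log x_a(\theta).$$

Its gradient is the usual policy gradient for the reward $\kappa r_a+1/x_a(\theta)$, with the bonus held fixed.

> **Algorithm 1.** Set $\eta=1/(60m^2)$, $\rho=1/(8\lceil\sqrt m\,\rceil)$, $\theta_0=0$ and $\kappa_0=1$. At iteration $t$, obtain an estimate $\hat g_t$ of $\nabla\Phi_{\kappa_t}(\theta_t)$.
>
> - If $\|\hat g_t\|_2>1/4$, set $\theta_{t+1}=\theta_t+\eta\,\mathrm{clip}(\hat g_t)$ and keep $\kappa$.
> - Otherwise, set $\kappa_{t+1}=(1+\rho)\kappa_t$ and keep $\theta$.

Here $\mathrm{clip}$ truncates each coordinate to $[-6m,6m]$. It only guards against occasional bad estimates. Call $\hat g_t$ *accurate* if $\|\hat g_t-\nabla\Phi_{\kappa_t}(\theta_t)\|_2\le1/16$. The error may be biased, and may come from a linear or a nonlinear critic.

Let $H=\max_a1/x_a(0)$. This is the longest mean time between two uses of a choice under the initial uniform policy. The algorithm does not need to know it.

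**Theorem 2 (Global Linear Convergence).** *If all estimates are accurate, clipping never occurs, and for every $t$,*

$$J^*-J(\theta_t)\le5m\exp\Big(-\frac{t-t_0}{10^4\,m^{5/2}}\Big),\qquad t_0=1+2400\,m^3(2+\log H).$$

*For $\varepsilon\le1/2$, all iterates are therefore $\varepsilon$-optimal after*

$$O\big(m^3\log(2H)+m^{5/2}\log(m/\varepsilon)\big)$$

*iterations. Moreover, $\log H\le(n+1)\log(m/p_{\min})$, where $p_{\min}$ is the least positive transition probability.*

*Proof.* See Appendix B.1.

Next, we drop the connectivity assumption. Take any finite MDP with $n$ states, $m$ state-action pairs and rewards in $[-1,1]$. Its *$\gamma$-restart model* is the decision graph with unit durations and transitions $\gamma p_{aj}+(1-\gamma)/n$. A policy is *Blackwell optimal* if it is optimal for all discount factors sufficiently close to $1$. Such a policy maximizes the average reward from every state (Puterman 1994, Chapter 10).

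**Theorem 3 (Every Finite MDP).** *Run Algorithm 1 with accurate estimates on the $\gamma$-restart model.*

1. *For $\gamma<1$ and $\varepsilon\le1/2$, the discounted values of the original MDP satisfy $\|V^*_\gamma-V^{\theta_t}_\gamma\|_\infty\le\varepsilon$ after $O\big(m^3\log\frac{m}{(1-\gamma)\varepsilon}\big)$ iterations.*
2. *Suppose all rewards and probabilities are multiples of $1/q$ for a positive integer $q$, and set $1-\gamma=\frac12(4q)^{-(n+1)}$. After $O(m^3n^2\log(2mq))$ iterations, choosing a most probable action in each state gives a Blackwell optimal policy. The whole computation can be done in polynomially many bit operations.*

*Proof.* See Appendix B.2.

Finally, Theorem 1 supplies estimates without a model or a critic. Fix a starting node $i_0$ and number the choices $1,\dots,m$. A *tour* starts at $i_0$ and follows the current policy. It ends at the first visit to $i_0$ by which the choices $1,\dots,m$ have appeared as a subsequence.

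Fix $\delta\in(0,1)$. At iteration $t$, run one tour to fill the table $L$, followed by

$$K_t=\big\lceil10^7m^5\kappa_t^2(t+1)^2/\delta\big\rceil$$

further tours. With $\hat x_a$ and $\hat x_{ab}$ the empirical rates over these $K_t$ tours, set

$$\hat g_b=\sum_a\Big(\kappa_tr_a+\frac1{\hat x_a}\Big)\Big(\hat x_{ab}-\hat x_a\sum_c\tau_c\hat x_{cb}\Big). \tag{2}$$

**Theorem 4 (Convergence with Probability One).** *With estimator (2), the bound of Theorem 2 holds for all $t$ with probability at least $1-\delta$. With probability one, it holds with $t_0$ replaced by a finite random number. In particular, $J(\theta_t)\to J^*$ almost surely.*

*Proof.* See Appendix B.3.

These theorems count policy updates. The number of environment steps cannot be logarithmic in the timescale: in our trap, any learner needs at least $1/p$ expected steps to see the goal.

## The Trap Revisited

The opening example shows that the dependence on $H$ and $\varepsilon$ is optimal among methods with bounded steps.

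**Proposition 5.** *In the trap, let $p\le1/2$, $\varepsilon\le1/4$ and $\theta_0=0$.*

1. *Gradient ascent on $J$ with step size $s$ has $J(\theta_t)\le1/2+2p$ for all $t\le1/(8sp)$.*
2. *Algorithm 1 with accurate estimates reaches $J\ge1-\varepsilon$ in $O(\log\frac1{\varepsilon p})$ iterations.*
3. *Any method that changes each logit by at most $1$ per iteration needs at least $\frac12\log\frac1{8\varepsilon p}$ iterations to do so.*

*Proof.* See Appendix B.4.

## Conclusion and Future Work

With a visit-frequency bonus, gradient ascent trains option policies and terminations together to a global optimum. The number of updates is polynomial in the number of logits and logarithmic in the timescale. We have not optimized the constants or the sample cost, and we report no experiments. The global guarantee needs one logit per choice, and the number of choices grows exponentially with the depth of a full hierarchy. Theorem 1 also covers shared parameters, and it remains open which compact parameterizations retain the global guarantee.

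## A. Appendix

### A.1 Option Hierarchies as Decision Graphs

We follow the notation of Dharmavaram, Riemer, and Bhatnagar (2019), in which $o^0$ never terminates and $o^N$ is a primitive action. For each state $s$ and option stack, introduce selection nodes $S(s,o^{0:\ell})$ for $0\le\ell<N$ and termination nodes $T(s,o^{0:\ell})$ for $1\le\ell<N$. Identify $T(s,o^0)$ with $S(s,o^0)$.

- For $\ell<N$, choosing $o^\ell$ at $S(s,o^{0:\ell-1})$ leads to $S(s,o^{0:\ell})$.
- Choosing $o^N$ at $S(s,o^{0:N-1})$ pays $r(s,o^N)$ and leads to $T(s',o^{0:N-1})$ with probability $P(s'\mid s,o^N)$.
- At $T(s,o^{0:\ell})$, *continue* leads to $S(s,o^{0:\ell})$ and *stop* leads to $T(s,o^{0:\ell-1})$.

Only primitive actions take time. The softmax policies at these nodes are the tabular option policies $\pi^\ell$ and sigmoid terminations $\beta^\ell$.

A zero-duration path first shortens the stack through termination nodes and then lengthens it through selection nodes, so it cannot cycle. Every node can reach a root $S(s',o^0)$. If the MDP is communicating, the roots reach one another. Every state then has a predecessor, so every node is reachable from a root. Hence the graph is strongly connected.

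The bottom level can imitate any flat policy, and a hierarchical agent is a history-dependent policy of the MDP. So $J^*$ is the optimal average reward of the MDP. Deliberation costs can be added as negative rewards on *stop*, and the theorems apply to the resulting graph.

We record two facts about any decision graph. Under $\pi_\theta$ the chain on nodes is irreducible, and time passes between any two uses of a choice. Therefore

$$0<x_a(\theta)\le1,\qquad |J(\theta)|\le m. \tag{3}$$

Also, every strictly positive $y\in X$ equals $x(\log y)$, by uniqueness of the stationary distribution. Such points are dense in $X$, so $X$ is compact and $J^*=\sup_\theta J(\theta)$.

### A.2 The Last-Choice Policy Gradient

Fix a node $i$. For a choice $b$ at $i$, consider an excursion that begins with $b$, follows $\pi_\theta$, and ends on first returning to $i$. Let $f^b_a$ be the expected number of uses of $a$ in this excursion.

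The vector $f^b$ is finite and does not depend on the logits at $i$. An excursion enters and leaves each node equally often, and $\tau\cdot f^b\ge1$. Thus $f^b$ is a positive multiple of a point of $X$. By the renewal-reward theorem,

$$x(\theta)=\frac F{\tau\cdot F},\qquad F=\sum_{b:\,i(b)=i}e^{\theta_b}f^b. \tag{4}$$

**Lemma 1.** *If $c\cdot y\ge0$ for all $y\in X$, then $c\cdot x(\theta+\Delta)\le e^{\|\Delta\|_1}\,c\cdot x(\theta)$ for all $\theta$ and $\Delta$.*

*Proof.* It suffices to change one logit by some amount $s$. Use (4) at the node of that logit. Both $c\cdot F$ and $\tau\cdot F$ are sums of nonnegative terms, one of which is multiplied by $e^s$. Each sum is therefore multiplied by a factor between $1$ and $e^s$. Their ratio grows by a factor of at most $e^{|s|}$. ∎

**Proof of Theorem 1.** For $b$ at node $i$, equation (4) gives $x_b=e^{\theta_b}/(\tau\cdot F)$. Differentiating (4) yields

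$$\frac{\partial x}{\partial\theta_b}=x_b\big(f^b-(\tau\cdot f^b)\,x\big). \tag{5}$$

The indices $k$ with $L_k(i)=b$ are exactly those in excursions that begin with $b$. Hence $x_{ab}=x_bf^b_a$, and (5) is the equality in (1). The two inequalities follow from Lemma 1, with $c$ a coordinate vector and with $c=J^*\tau-r$.

Multiplying the equality in (1) by $r_a$ and summing gives $\partial J/\partial\theta_b=\sum_a(r_a-J\tau_a)x_{ab}$. A positive policy $\pi_w$ has logits $\theta_b=\log\pi_w(b)$. By the chain rule,

$$\nabla_wJ=\sum_{a,b}x_{ab}\,(r_a-J\tau_a)\,\nabla_w\log\pi_w(b).$$

This is the stated limit, since the $x_{ab}$ are almost sure long-run rates. ∎

## B. Convergence Proofs

### B.1 Global Linear Convergence

Put $\omega(u)=u-\log(1+u)$ for $u>-1$, and let $\mathbf 1$ be the all-ones vector. The first lemma is the performance difference identity for the reward with its bonus.

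**Lemma 2.** *Let $x=x(\theta)$ and $g=\nabla\Phi_\kappa(\theta)$. The entries of $g$ sum to zero at each node. For $y\in X$ and $u_a=y_a/x_a-1$,*

$$\kappa\,\big(r\cdot y-J(\theta)\big)=\langle u,\,g-\mathbf 1\rangle. \tag{6}$$

*If $g_a\le1$ for all $a$, then $J^*-J(\theta)\le m/\kappa$.*

*Proof.* Adding a constant to the logits at one node does not change the policy. This proves the first claim.

Let $R_a=\kappa r_a+1/x_a$ and $\bar R=R\cdot x$. By (5), $g_b=x_bA_b$, where $A_b=(R-\bar R\tau)\cdot f^b$.

The reward $R-\bar R\tau$ has stationary mean zero, so its Poisson equation on the nodes has a solution $V$. By optional stopping, the expected total of this reward from node $j$ until node $i$ is reached equals $V_j-V_i$. Thus

$$A_b=R_b-\bar R\tau_b+\sum_jp_{bj}V_j-V_{i(b)}.$$

Multiply by $y_b$ and sum over $b$. The terms in $V$ cancel because $y\in X$, leaving

$$\sum_b(1+u_b)g_b=R\cdot(y-x)=\kappa\,\big(r\cdot y-J(\theta)\big)+\sum_au_a.$$

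Since $\sum_bg_b=0$, this is (6). The right side of (6) also equals $m-\sum_a(1+u_a)(1-g_a)$. This is at most $m$ when every $g_a\le1$. ∎

The next lemma is the key step. Its gain depends on neither the transition probabilities nor $\kappa$.

**Lemma 3.** *At any $\theta$ and $\kappa$, a gradient step of Algorithm 1 with an accurate estimate increases $\Phi_\kappa$ by at least $\eta/40$.*

*Proof.* Let $g=\nabla\Phi_\kappa(\theta)$, $d=\mathrm{clip}(\hat g)$ and $\Delta=\eta d$. Then

$$\|d\|_2>\tfrac14,\qquad \hat g_ad_a\ge d_a^2,\qquad \|\Delta\|_1\le6m^2\eta=\tfrac1{10}.$$

Put $z_a=x_a(\theta+\Delta)/x_a(\theta)$ and $u=z-\mathbf 1$. By (6),

$$\Phi_\kappa(\theta+\Delta)-\Phi_\kappa(\theta)=\langle u,g\rangle-\sum_a\omega(u_a). \tag{7}$$

Lemma 1 gives $|\log z_a|\le\|\Delta\|_1$. Since $e^s-1-s\le s^2$ for $|s|\le1$,

$$\sum_a\omega(u_a)\le m\|\Delta\|_1^2\le m^2\eta^2\|d\|_2^2=\frac\eta{60}\|d\|_2^2.$$

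The softmax form implies $z_a=h_{i(a)}e^{\Delta_a}$, where $h_i$ depends only on the node. Here $|\log h_i|\le2\|\Delta\|_1\le1/5$. By the mean value theorem, $z_a-h_{i(a)}=\lambda_a\Delta_a$ for some $\lambda_a$ between $h_{i(a)}$ and $z_a$. In particular, $\lambda_a\in[4/5,5/4]$. Because $g$ sums to zero at each node,

$$\langle u,g\rangle=\sum_ag_a\,(z_a-h_{i(a)})=\eta\sum_a\lambda_ag_ad_a.$$

Write $g=\hat g+(g-\hat g)$ and use $\|g-\hat g\|_2\le1/16\le\|d\|_2/4$. This gives

$$\langle u,g\rangle\ge\Big(\frac45-\frac5{16}\Big)\eta\|d\|_2^2.$$

Hence (7) is at least $\big(\frac45-\frac5{16}-\frac1{60}\big)\eta\|d\|_2^2\ge\frac25\eta\|d\|_2^2\ge\eta/40$. ∎

**Lemma 4.** *Suppose $\|\nabla\Phi_\kappa(\theta^\circ)\|_2\le5/16$, and let $\kappa'=(1+\rho)\kappa$. For every $\theta$,*

$$\Phi_{\kappa'}(\theta)-\Phi_{\kappa'}(\theta^\circ)\le\tfrac15.$$

*If this difference is nonnegative, then $\kappa'(J^*-J(\theta))\le\frac92m$.*

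*Proof.* Let $g=\nabla\Phi_\kappa(\theta^\circ)$, $u_a=x_a(\theta)/x_a(\theta^\circ)-1$ and $U=\|u\|_2$. By (6), the difference equals

$$\big\langle u,\,(1+\rho)g-\rho\mathbf 1\big\rangle-\sum_a\omega(u_a).$$

We have $\|(1+\rho)g-\rho\mathbf 1\|_2\le\frac98\cdot\frac5{16}+\frac18<\frac12$. Also,

$$\omega(u_a)=u_a^2\int_0^1\frac{s\,ds}{1+su_a}\ge u_a^2\int_0^1\frac{s\,ds}{1+sU},$$

so $\sum_a\omega(u_a)\ge\omega(U)$. The difference is therefore at most

$$\log(1+U)-U/2\le\log2-\tfrac12<\tfrac15.$$

The left side is negative for $U\ge3$. So a nonnegative difference implies $U<3$, and

$$\kappa'\big(J(\theta^\circ)-J(\theta)\big)\le\sum_a\log(1+u_a)\le\sqrt m\,U\le3m.$$

Lemma 2 gives $\kappa'(J^*-J(\theta^\circ))\le\frac98m$. Adding the two bounds proves the claim. ∎

**Proof of Theorem 2.** Call a maximal run of iterations with the same $\kappa$ a *stage*.

By (3), $\Phi_1\le m$ everywhere and $\Phi_1(0)\ge-m-m\log H$. By Lemma 3, the first stage has at most $2400m^3(2+\log H)$ gradient steps. It thus lasts at most $t_0$ iterations.

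Every stage ends at a point whose true gradient has norm at most $\frac14+\frac1{16}=\frac5{16}$. By Lemmas 3 and 4, the next stage has at most $8/\eta=480m^2$ gradient steps. It thus lasts at most $481m^2$ iterations. Since $\log(1+\rho)\ge1/(17\sqrt m)$ and $\kappa_t\ge1$,

$$\kappa_t\ge\exp\Big(\frac{t-t_0}{10^4m^{5/2}}\Big).$$

Within a stage, $\Phi_\kappa$ never decreases. So $\kappa_t(J^*-J(\theta_t))\le\frac92m$ for all $t$, by (3) in the first stage and by Lemma 4 afterwards. This proves the convergence bound.

By (1), each coordinate of $\nabla\Phi_{\kappa_t}(\theta_t)$ is then at most $\frac92m+m$ in absolute value. An accurate estimate is therefore never clipped.

It remains to bound $H$. Under the uniform policy, every choice has probability at least $1/m$, and some node is visited at rate at least $1/n$. Along an edge, the visit rate retains at least a fraction $p_{\min}/m$ of its value. Every node is within $n-1$ edges of that node, so

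$$x_a(0)\ge\frac1{nm}\Big(\frac{p_{\min}}m\Big)^{n-1}\ge\Big(\frac{p_{\min}}m\Big)^{n+1}.\qquad∎$$

### B.2 Every Finite MDP

**Proof of Theorem 3.** Put $\xi=1-\gamma$. In the restart model, $x(\theta)$ is the normalized discounted occupancy measure of the original MDP from a uniform start. Hence

$$J(\theta)=\frac\xi n\sum_sV^\theta_\gamma(s),\qquad J^*=\frac\xi n\sum_sV^*_\gamma(s).$$

Every state has frequency at least $\xi/n$, so $H\le nm/\xi$. Since $V^*_\gamma\ge V^\theta_\gamma$, we also have $\|V^*_\gamma-V^\theta_\gamma\|_\infty\le n(J^*-J(\theta))/\xi$. Theorem 2 now gives part 1.

For part 2, let $W=(4q)^{n+1}$, so that $\xi=1/(2W)$. Fix a deterministic policy $\sigma$ and consider the discount factor $1-\zeta$, where $0<\zeta\le\xi$. The value of $\sigma$ solves

$$\big(q(I-P_\sigma)+\zeta qP_\sigma\big)V=q\,r_\sigma.$$

Measure a polynomial in $\zeta$ by the sum of the absolute values of its coefficients. All entries of this system are integer polynomials. Each row, including its right side, has total measure at most $4q$. The numerators in Cramer's rule and the determinant $D(\zeta)>0$ therefore have degree at most $n$ and measure at most $(4q)^n$.

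It follows that every advantage $r_a+(1-\zeta)\sum_jp_{aj}V_j-V_{i(a)}$ has the form $G(\zeta)/(qD(\zeta))$. Here $G$ is an integer polynomial of degree at most $n+1$ and measure at most $W$. If $G\ne0$, its lowest nonzero term is at least twice as large as all the others together, throughout $(0,\xi]$. Consequently:

- the sign of each advantage is constant on $(0,\xi]$;
- at $\zeta=\xi$, a nonzero advantage has magnitude at least $\xi^{n+1}/(2W)=\xi^{n+2}$.

The discounted performance difference identity reads

$$J^*-J(\theta)=\sum_ax_a(\theta)\big(V^*_\gamma(i(a))-Q^*_\gamma(a)\big).$$

Every term is nonnegative, and a most probable action has $x_a\ge\xi/(nm)$. Once $J^*-J(\theta)<\xi^{n+3}/(nm)$, all most probable actions have zero optimal advantage. They therefore form a $\gamma$-optimal policy. Its advantages remain nonpositive for all $\zeta\in(0,\xi]$, so it is Blackwell optimal. Since $\log(1/\xi)=O(n\log(2q))$, Theorem 2 gives the iteration bound.

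For the bit complexity, note that $\|\theta_t\|_1\le t/10$, $\kappa_t\le2^t$ and $x_a(\theta_t)\ge\xi e^{-t/10}/(nm)$. The gradient is $g_a=x_aA_a$. Both factors come from linear systems in $I-\gamma P_{\theta_t}$ or its transpose, and $\|(I-\gamma P_{\theta_t})^{-1}\|_\infty=1/\xi$. Precision polynomial in $t$ and the input length thus suffices to compute $g$ within $1/32$ in Euclidean norm. Rounding the result to multiples of $1/(32m)$ keeps it accurate. All logits are then multiples of $\eta/(32m)$, and $\kappa_t$ is a rational number of polynomial length. ∎

### B.3 Convergence with Probability One

**Proof of Theorem 4.** Fix an iteration and condition on the past, so that its tours are independent and identically distributed. Let $C_a$ count the uses of $a$ in a tour. For a tour other than the first, let $C_{ab}\le C_a$ count those uses at which $L_k(i(b))=b$. Put $\nu_a=\mathbb EC_a\ge1$ and $\nu=\sum_a\tau_a\nu_a$. These means are finite by irreducibility.

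*Second moments.* From any node $j$, the expected number of uses of $a$ before reaching $i_0$ is at most $\nu_a$. Indeed, every tour visits $j$ and then goes on to $i_0$, so the strong Markov property applies.

At any moment, the current tour ends no later than the process could reach $i_0$ and complete a fresh tour. The conditional expected number of remaining uses of $a$ is therefore at most $2\nu_a$. Counting pairs of uses gives

$$\mathbb EC_a^2\le\nu_a+2\nu_a\cdot2\nu_a\le5\nu_a^2.$$

*Accuracy.* Each tour refreshes the whole table $L$. So $C_{ab}$ depends only on its own tour and the preceding one, and these counts form a stationary $1$-dependent sequence. The law of large numbers gives $x_a=\nu_a/\nu$ and $x_{ab}=\mathbb EC_{ab}/\nu$.

The average of $C_a$ or $C_{ab}$ over $K$ tours has variance at most $15\nu_a^2/K$. Let $\zeta\le1/2$. By Chebyshev's inequality, all these averages are within $\zeta\nu_a$ of their means, except with probability at most $30m^2/(K\zeta^2)$.

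By (1), the true gradient is

$$g_b=\sum_a(\kappa r_ax_a+1)(\phi_{ab}-\phi_b),\qquad \phi_{ab}=\frac{x_{ab}}{x_a},\quad \phi_b=\sum_c\tau_cx_{cb}.$$

Estimator (2) is the same expression with empirical rates. The quantities $x_a$, $\phi_{ab}$ and $\phi_b$ lie in $[0,1]$, as do the empirical versions of $\phi_{ab}$ and $\phi_b$. On the event above, each of the three is estimated within $2\zeta/(1-\zeta)\le4\zeta$. Hence

$$|\hat g_b-g_b|\le m\big(4\kappa\zeta+8(\kappa+1)\zeta\big)\le20m\kappa\zeta.$$

Taking $\zeta=1/(320m^{3/2}\kappa)$ makes $\hat g$ accurate. With $K=K_t$, the conditional failure probability is at most $\delta/(2(t+1)^2)$.

*Conclusion.* The failure probabilities sum to less than $\delta$, which proves the first claim. By the Borel–Cantelli lemma, almost surely only finitely many estimates are inaccurate.

Lemma 3 holds at every $\theta$ and $\kappa$, and $\Phi_\kappa\le\kappa m$. So the stage in progress after the last inaccurate estimate ends in finitely many iterations, at a point with true gradient norm at most $5/16$. From there, the argument for Theorem 2 applies to all later stages. Take $t_0$ to be the time at which that stage ends. For earlier iterates the bound follows from (3). ∎

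### B.4 The Trap

**Proof of Proposition 5.** Let $\mu=\alpha p/(\beta+\alpha p)$ be the fraction of time spent at the goal. Then $J\le(1+\mu)/2$. Write $\Gamma=\theta_{\rm hold}-\theta_{\rm leave}=\log\frac{1-\beta}\beta$.

1. By (5), $\partial J/\partial\theta_{\rm hold}=x_{\rm hold}(1-J)\in[0,\mu]$, and the derivative for *leave* is its negative. While $\Gamma\le1$, we have $\beta\ge1/4$ and $\mu\le4p$. Then $J\le1/2+2p$, and $\Gamma$ grows by at most $8sp$ per step.
2. Here $m=4$ and $H=2(1+p)/p$, so Theorem 2 applies.
3. If $J\ge1-\varepsilon$, then $1-\mu\le2\varepsilon$. This gives $\beta\le4\varepsilon p\le1/2$, so $\Gamma\ge\log\frac1{8\varepsilon p}$. Each iteration changes $\Gamma$ by at most $2$. ∎
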